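# On Adaptive Sampling of Worst-Case Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In *adaptive sampling*, the members of a population are queried one at a time, and the responses seen so far decide whom to query next. The goal is to estimate the population mean, or another linear statistic, with small mean squared error on every bounded data set. Such schemes are used in surveys, in studies of social networks, and in the evaluation of models and policies. This work determines *how much adaptivity can help*, under arbitrary constraints on the samples that may be collected. Our tool is *Sampling with Synthetic Responses* (SSR), which steers a given sampler with artificial data while recording the real data. The answer has two parts. First, two independent runs of SSR and a linear estimator match the worst-case error of any adaptive procedure up to a factor of 17. Second, if the budget is not increased, the largest possible gain from adaptivity on a population of size $n$ is $\Theta(\log n)$, and two phases of sampling already attain it. We extend the first result to vector targets, moment-bounded data and noisy responses, and apply it to snowball sampling and policy evaluation.

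## 1 Introduction

Data collection often reacts to what has already been found. A health survey that meets an infected person goes on to interview that person's contacts. An auditor checks a few records from each branch before deciding which branches to examine in full. A team evaluating a classifier requests more labels where it has seen mistakes. Does this lead to better estimates when nothing is assumed about the data except that they are bounded?

Chen, Valiant and Valiant [7] introduced a framework in which the data are worst-case and only the collection process is random. For a process that ignores the responses, they compute a nearly best linear estimator. They ask whether some variants of snowball sampling give significantly smaller error than others. Variants that react to the responses lie outside their analysis. In information-based complexity, whether such reactions help a randomized algorithm is known as the adaption problem [18, 19]. Heinrich [12, 13] recently found polynomial gains for certain norms. To our knowledge, the basic case of bounded data and squared error has remained open. The standard tool, a Gaussian prior shrunk until it fits in the cube, loses a logarithmic factor, and it was not known whether this loss is real.

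This work settles that case by analyzing *Sampling with Synthetic Responses* (SSR). SSR gives an adaptive sampler made-up responses and records the true responses of the units it visits. The resulting sample does not depend on the data, and it obeys every constraint that the original sampler obeys.

Our first result is that two independent runs of SSR admit a linear estimator whose error is at most 17 times that of the adaptive procedure (Section 5). The constant does not depend on the population size, the constraint or the number of adaptive rounds. For every subadditive sampling cost, doubling the budget therefore makes up for adaptivity, up to a constant factor in the error.

Our second result shows that the second run is necessary (Section 6). At the same budget, adaptivity can reduce the error by a factor of order $\log n$, even against nonlinear estimators, and never by more.

We then give extensions (Section 7) and applications (Section 8). The instance with a logarithmic gain is presented as a case study on cluster sampling (Section 9).

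## 2 Related Works

**Worst-case data and random samples.** The semidefinite relaxation and its dual form in Section 4 come from [7], where the distribution of the sample is fixed. Brown-Cohen [5] solves this relaxation by online gradient descent, an idea we use in Section 7. In selective prediction, Drucker [9] predicts the mean of an unseen window from a neighboring window, with error $O(1/\log n)$. Qiao and Valiant [20] prove a matching lower bound with a tree-structured prior, and Liu and Qiao [16] study restricted stopping times. Drucker's optimal forecaster chooses its window without looking at the data. Our case study builds on the tree arguments of [9, 20], and shows that a few spot checks make it profitable to look.

**Survey sampling.** Two-phase sampling goes back to Neyman [17], and many adaptive designs are treated in [22]. Recent minimax results for finite populations concern unbiased estimation with bounded outcomes [2] and network experiments [15]. We compare all adaptive procedures with all non-adaptive ones, under an arbitrary constraint.

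**The adaption problem.** Adaptivity does not help deterministic algorithms to estimate a linear functional on a symmetric convex set [3]. Novak [18] raised the question for randomized algorithms; see also [19, Open Problem 20]. The counterexample in [12] uses a non-Euclidean error norm, and the one in [13] uses a mixed-norm ball of inputs. So no result like our Theorem 1 holds for all norms. It is classical that adaptivity is of little use for linear problems under a Gaussian prior [23]. Truncated Gaussian priors give worst-case lower bounds in [11, 14], and our Theorem 2 follows that approach.

**Techniques.** We use the Gaussian variance bound of Cacoullos [6] in conditional form. Clipping a random variable and treating the remainder as a short vector is familiar from proofs of Grothendieck's inequality [1]. The way we combine two runs resembles Bony's paraproduct decomposition [4]. Constant adaptivity gaps are known in stochastic probing [10], where the values are independent and their distributions are known.

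## 3 The Estimation Setting: Adaptive Sampling of Worst-Case Data

The population is $[n]=\{1,\dots,n\}$, and the data form an unknown vector $x\in[-1,1]^n$. The target is $b\cdot x$ for a known $b\in\mathbb R^n$. The population mean corresponds to $b_i=1/n$.

A *sampler* has a random seed $U$, independent of the data. The seed holds the sampler's own coins and any chance events in the field, such as which contact accepts a referral. The sampler queries units one at a time, and a query to $i$ returns $x_i$. Each choice, including the decision to stop, is a measurable function of $U$ and the earlier responses. Let $A(x,U)$ be the set of queried units.

A *procedure* is a sampler together with an estimate $\hat\mu$ computed from $U$ and the responses. Its *risk* is
$$\sup_{x\in[-1,1]^n}\mathbb E(\hat\mu-b\cdot x)^2 .$$
It is *non-adaptive* if $A(x,U)$ does not depend on $x$. It is *linear* if, in addition, $\hat\mu=w\cdot x$ for a random vector $w$ that is supported on $A$ and does not depend on $x$. Replacing $w$ by $\mathbb E[w\mid A]$ does not increase the risk, and gives a semilinear estimator in the sense of [7].

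A *design* is a distribution over subsets of $[n]$. A *constraint* is a nonempty closed convex set $\mathcal D$ of designs. A sampler is *feasible* if the law of $A(x,U)$ lies in $\mathcal D$ for every $x$. This covers any family of permitted sets, any bound on expected cost, and any bounds on inclusion probabilities. Write
$$R_{\rm ad}(\mathcal D)\le R_{\rm na}(\mathcal D)\le R_{\rm lin}(\mathcal D)$$
for the infimum of the risk over all feasible procedures, the non-adaptive ones, and the linear ones. Let $\mathcal D^{(2)}$ be the closed convex hull of the laws of $A\cup\tilde A$, where $A$ and $\tilde A$ are independent and have laws in $\mathcal D$.

## 4 The Framework: Sampling with Synthetic Responses

Let $\mathcal E$ be the set of positive semidefinite $n\times n$ matrices whose diagonal entries are at most 1. Let $\operatorname{clip}(y)=\max(-1,\min(1,y))$, and let $\circ$ denote the entrywise product.

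**Definition 1.** Fix a number of layers $J$, weights $c_j>0$ with $\sum_j c_j\le1$, and thresholds $M_j>0$. Given $\boldsymbol\Sigma=(\Sigma_1,\dots,\Sigma_J)\in\mathcal E^J$, draw independent vectors $\xi^j\sim N(0,\Sigma_j)$ and set
$$z_i=\sum_{j=1}^J c_j\operatorname{clip}(\xi_i^j/M_j).$$
A *run of SSR* executes the sampler with the responses $z$ and records the true values $x_i$ for $i\in A(z,U)$. The tuple $\boldsymbol\Sigma$ may itself be drawn at random at the start of the run.

Since $z\in[-1,1]^n$, a run of SSR is feasible whenever the sampler is. It is also non-adaptive.

To measure the error of linear weights, define for a square-integrable random vector $e$
$$\|e\|_{\mathcal E}^2=\max_{\Sigma\in\mathcal E}\mathbb E\,e^\top\Sigma e .$$
As a maximum of seminorms, $\|\cdot\|_{\mathcal E}$ obeys the triangle inequality. Since $xx^\top\in\mathcal E$, the weights $w$ have risk at most $\|b-w\|_{\mathcal E}^2$. Let $V(\mathcal D)$ be the infimum of $\|b-w\|_{\mathcal E}^2$ over feasible linear procedures, so that $R_{\rm lin}(\mathcal D)\le V(\mathcal D)$.

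This quantity has a geometric dual. For vectors $v=(v_1,\dots,v_n)$ in a Euclidean space, let $d_S(v)$ be the distance from $\sum_i b_iv_i$ to the span of $\{v_i:i\in S\}$.

**Lemma 1.** *For every constraint $\mathcal D$,*
$$V(\mathcal D)=\sup_{\|v_1\|,\dots,\|v_n\|\le1}\ \min_{P\in\mathcal D}\ \mathbb E_{A\sim P}\,d_A(v)^2 .$$

## 5 Error of Two Non-Adaptive Runs

On Gaussian data, the uncertainty that remains about the target depends on which units were seen, but not on their values. An adaptive sampler then has nothing to exploit. However, Gaussian data are unbounded. Once they are clipped, the sampler can find the clipped regions and neglect them. Raising the threshold until nothing is clipped costs a factor of order $\log n$. We avoid this cost by using many thresholds at once, and letting each of two runs cover what the other neglects.

**Theorem 1.** *Suppose that a procedure has risk at most $\rho^2$, where $\rho>0$. There is a choice of SSR parameters such that two independent runs, with samples $A$ and $\tilde A$, yield weights $w$ supported on $A\cup\tilde A$ with $\|b-w\|_{\mathcal E}^2\le17\rho^2$. Hence, for every $n$, $b$ and $\mathcal D$,*
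$$R_{\rm lin}(\mathcal D^{(2)})\le V(\mathcal D^{(2)})\le17\,R_{\rm ad}(\mathcal D).$$

Theorem 1 rests on the next two lemmas. All proofs are in the appendix. The first lemma says that one run estimates $J$ damped versions of the target at once. A higher threshold gives less damping but a weaker error bound. Put $\epsilon_j=\mathbb P(|N(0,1)|>M_j)$, and recall that $\epsilon_j\le e^{-M_j^2/2}$.

**Lemma 2.** *Suppose that a procedure has risk at most $\rho^2$. Fix $J$, $(c_j)$, $(M_j)$ and $\eta>0$. For some finitely supported distribution of $\boldsymbol\Sigma$, a run of SSR yields bounded random vectors $m^j\in[0,1]^n$ and $a^j\in\mathbb R^n$, computed without the true data, such that $a^j$ is supported on $A$ and*
$$\mathbb E(1-m_i^j)\le\epsilon_j\ \text{ for all }i,j,\qquad \sum_{j=1}^J\frac{c_j^2}{M_j^2}\,\|b\circ m^j-a^j\|_{\mathcal E}^2\le\rho^2+\eta .$$

The second lemma says that an error shrinks when it is multiplied by an independent vector whose coordinates are usually small.

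**Lemma 3.** *If $\delta$ is independent of $e$ and $\mathbb E\delta_i^2\le\gamma^2$ for all $i$, then $\|e\circ\delta\|_{\mathcal E}\le\gamma\|e\|_{\mathcal E}$.*

Mark the second run with tildes, and put $m^0=\tilde m^0=0$ and $m^{J+1}=\tilde m^{J+1}=\mathbf 1$. The weights in Theorem 1 are
$$w=\frac12\sum_{j=1}^J\Big[a^j\circ(\tilde m^{j+1}-\tilde m^{j-1})+\tilde a^j\circ(m^{j+1}-m^{j-1})\Big].\tag{1}$$
A high layer of one run thus receives weight only where a neighboring layer of the other run is damped. This is rare enough to offset its weaker error bound.

Call a cost function *subadditive* if $\operatorname{cost}(S\cup S')\le\operatorname{cost}(S)+\operatorname{cost}(S')$. Examples are the number of units, the number of sites visited, and the length of the shortest tour from a depot.

**Corollary 1.** *For any subadditive cost, let $\mathcal D_\beta$ require cost at most $\beta$, either surely or in expectation. Then*
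$$\tfrac1{17}R_{\rm lin}(\mathcal D_{2\beta})\le R_{\rm ad}(\mathcal D_\beta)\le R_{\rm lin}(\mathcal D_\beta).$$

This follows from $\mathcal D_\beta^{(2)}\subseteq\mathcal D_{2\beta}$. In particular, adaptivity cannot improve a rate that is polynomial or logarithmic in the budget.

## 6 Bounding the Gain from Adaptivity at the Same Budget

A second run is not always available. The budget may be fixed, or an experiment may be impossible to repeat. We now compare procedures under the same constraint.

### 6.1 The Gain Is at Most Logarithmic

**Theorem 2.** *For every $n$, $b$ and $\mathcal D$,*
$$R_{\rm lin}(\mathcal D)\le125\ln(2n)\,R_{\rm ad}(\mathcal D).$$
*If $\|b\|_1\le1$ and $R=R_{\rm ad}(\mathcal D)\in(0,1)$, then also $R_{\rm lin}(\mathcal D)\le\big(1+\sqrt{2\ln(1/R)}\big)^2R$.*

Both bounds use SSR with one layer and a high threshold. The second does not depend on the population size.

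### 6.2 The Logarithm Is Necessary

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For every sufficiently large $n$, there is a family of permitted samples, with associated constraint $\mathcal D$, such that for the population mean*
$$R_{\rm na}(\mathcal D)\ge c\ln(n)\,R_{\rm ad}(\mathcal D)>0 .$$
*A procedure that makes its queries in two batches attains this gain.*

Theorem 3 follows from Lemmas 4 and 5 in Section 9. Together, Theorems 2 and 3 show that the largest ratio $R_{\rm na}/R_{\rm ad}$ on $n$ units is $\Theta(\log n)$. They also show that two is the smallest number of runs for which Theorem 1 holds with any constant.

## 7 Extending the Results to Other Data Models

**Binary responses.** A procedure for data in $\{-1,1\}^n$ gives one for $[-1,1]^n$ with no larger risk. Round each $x_i$ independently to a sign $\bar x_i$ with mean $x_i$, run the procedure on $\bar x$, and output $\hat\mu+\sum_{i\in A}b_i(x_i-\bar x_i)$. The new error is the conditional expectation of $\hat\mu-b\cdot\bar x$ given the transcript, so Jensen's inequality applies. Feasibility and non-adaptivity are preserved. All three theorems therefore hold for binary data.

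**Several targets.** Let $b$ be a matrix with $n$ columns, and let the loss be $\|\hat\mu-bx\|_2^2$. Theorem 1 holds unchanged. In its proof, $a^j$, $w$ and the errors $e$ become matrices, $e^\top\Sigma e$ becomes $\operatorname{tr}(e\Sigma e^\top)$, and $\circ$ scales columns. The vectors $m^j$ do not depend on the target, so inequality (2) of the appendix can be summed over the rows.

**Moment-bounded data.** Theorem 1 also holds for data in $\mathcal K=\{x:(x_1^2,\dots,x_n^2)\in Q\}$, where $Q\subseteq\mathbb R_+^n$ is nonempty, compact, convex and closed under decreasing coordinates. These quadratically convex sets [8] include all $\ell_p$ balls with $p\ge2$. Redefine $\mathcal E$ by requiring the diagonal to lie in $Q$, and clip $\xi_i^j/M_j$ at $\pm\sqrt{(\Sigma_j)_{ii}}$. Each layer then lies in $\mathcal K$, and so does $z$ by convexity. The clipping probability is still at most $\epsilon_j$, and Lemma 3 still holds. With $m_i^j$ again the conditional probability of no clipping, the proof is otherwise the same.

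**Noisy responses.** Suppose each query to $i$ returns a fresh draw from an unknown distribution on $[-1,1]$ with mean $x_i$. Suppose a procedure has risk at most $\rho^2$ for all such distributions. Split unit $i$ into $L$ cells of target weight $b_i/L$, and answer a query to $i$ with the value of a uniformly random cell. This is a noiseless procedure on $nL$ cells with risk at most $\rho^2$, so Theorem 1 applies.

To use the resulting estimator on noisy responses, fill each cell with an actual response when it is first drawn. This is equivalent to filling all cells independently in advance. The target of the filled table differs from $b\cdot x$ by at most $\|b\|_2^2/L$ in mean square. The proof of Theorem 1 gives any constant above $16.75$, so for large $L$ the risk is again at most $17\rho^2$.

**Computing the design.** The distribution in Lemma 2 can be found by simulating the sampler as a black box. The original estimator is never needed.

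**Proposition 1.** *Let $\|b\|_1\le1$, $\rho\le1$ and $0<\eta\le1/2$. Given a procedure with risk at most $\rho^2$, a two-run linear procedure with risk $17\rho^2+O(\eta)$ can be constructed from $\operatorname{poly}(n,1/\eta)$ simulated runs of its sampler. Each simulated run is followed by linear algebra, evaluations of the normal distribution function, and a Euclidean projection onto a semidefinite feasible set. The risk includes the randomness of the construction.*

## 8 Applications

**Snowball sampling.** Consider any referral scheme on a fixed network in which the responses influence who is recruited or when recruitment stops. Assume, as in [7], that the chance events in the field do not depend on the data. By Theorem 1, two independent runs of the same scheme, steered by synthetic responses, have at most 17 times its worst-case error. By Theorem 2, one run loses at most $O(\log n)$. This answers the question of [7] for response-driven variants. It does not identify the best non-adaptive variant for a given network.

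**Lower bounds for adaptive algorithms.** Suppose vectors $v_i$ of norm at most 1 satisfy $d_{S\cup S'}(v)\ge r$ for all permitted samples $S$ and $S'$. Lemma 1 and Theorem 1 give $R_{\rm ad}\ge r^2/17$. A lower bound against all adaptive procedures thus reduces to linear algebra. Since $R_{\rm ad}\le V$, such certificates are tight up to the constant and the doubling of the sample.

**Policy evaluation.** Consider a finite episodic Markov decision process with known transitions. Each state-action pair has an unknown reward distribution on $[-1,1]$, and rewards are drawn independently of the transitions. The values of any finite list of policies are linear in the mean rewards, and the transition randomness can be placed in the seed. By Section 7, any method that uses $K$ episodes is matched by one that uses $2K$ episodes and never looks at a reward while exploring. The worst-case total squared error grows by a factor of at most 17.

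## 9 A Case Study: Cluster Sampling with Set-Up Fees

We now describe the instance behind Theorem 3. Let $T$ be the largest integer with $2T\cdot64^T\le n$, and assume $T\ge5$. Then $T=\Theta(\log n)$.

**The population.** There are $N=32^T$ complete binary trees, each with levels $0,\dots,T$. Every leaf holds $2T$ units, so a tree holds $s=2T\cdot2^T$ units. A *cluster* is the set of units below a node. A cluster $u$ at level $\ell(u)$ has $s2^{-\ell(u)}$ units. The remaining $n-Ns$ units belong to no cluster and are free to query.

**The constraint.** A cluster $u$ is *light* for a sample $A$ if $|A\cap u|\le T$. Every cluster that is not light incurs a fee of $4^{-\ell(u)}$. The budget is one less than the total of all fees. Thus $A$ is permitted exactly when
$$\sum_{u\text{ light}}4^{-\ell(u)}\ge1 .$$

**Non-adaptive sampling.** Data that fluctuate equally at all levels leave a variance of order $1/T$ in the mean of each light cluster. Its $T$ spot checks reduce this by only a constant factor.

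**Lemma 4.** $R_{\rm na}(\mathcal D)\ge\dfrac{s^2}{80(T+1)n^2}$.

**Two-phase sampling.** The adaptive procedure uses the spot checks to find clusters with unusually high means. At a suitable level, neither child of such a cluster is likely to have a much higher mean. The two children then have nearly equal means, and one predicts the other.

1. In each tree independently, pick a uniform level in $\{0,\dots,T\}$ and a uniform cluster at that level, called the *candidate*. Query $T$ uniform units of the candidate, with replacement. For each draw $i$, toss a coin with heads probability $(3+x_i)/4$. The candidate *passes* if all $T$ coins show heads. Let $W_t$ be the number of passing candidates at level $t$.
2. If $W_t\ge4^T$ for all $t$, let $\hat t\in\{0,\dots,T-1\}$ minimize $W_{t+1}/W_t$. Select $4^{\hat t+1}$ passing candidates at level $\hat t$, uniformly without replacement. In each, use a fair coin to declare one child a *hole*. Query every unit outside the holes, and estimate the total of each hole by the total of its sibling.

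If some $W_t<4^T$, the second phase instead queries everything outside the first tree and estimates that tree's total by zero. In both cases the output is the estimated population total divided by $n$.

**Lemma 5.** *This procedure is feasible, and its risk is at most $\dfrac{5500\,s^2}{T^2n^2}$.*

The ratio of the two bounds is $\Omega(T)$. Also, $R_{\rm ad}>0$ by Lemma 4 and Theorem 2. This proves Theorem 3.

## 10 Conclusion

We determined the value of adaptive sampling for linear statistics of bounded worst-case data. At a fixed budget, it can reduce the mean squared error by a factor of order $\log n$ and no more. Against two non-adaptive samples, it gains at most a factor of 17. We have not optimized this constant. Our logarithmic example uses set-up fees, and it remains open whether a plain limit on the number of queries permits an unbounded gain for some vector target. High-confidence guarantees are another natural direction.

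## 11 Appendix

We use the following case of the minimax theorem [21]. If $\mathcal X$ and $\mathcal Y$ are convex subsets of Euclidean spaces, $\mathcal Y$ is compact, and $F$ is bilinear, then $\inf_{\mathcal X}\sup_{\mathcal Y}F=\sup_{\mathcal Y}\inf_{\mathcal X}F$.

### 11.1 Proof of Lemma 1

As the procedure ranges over feasible linear procedures, the matrices $H=\mathbb E(b-w)(b-w)^\top$ form a convex set, because procedures can be mixed and $\mathcal D$ is convex. Hence
$$V(\mathcal D)=\inf_H\max_{\Sigma\in\mathcal E}\langle H,\Sigma\rangle=\sup_{\Sigma\in\mathcal E}\inf_H\langle H,\Sigma\rangle .$$
The members of $\mathcal E$ are the Gram matrices of vectors $v_i$ of norm at most 1. For such a matrix, $(b-w)^\top\Sigma(b-w)=\|\sum_i(b_i-w_i)v_i\|^2$. The minimum of this expression over $w$ supported on $A$ is $d_A(v)^2$. ∎

### 11.2 Appendix of Section 5

**Proof of Lemma 2**

*A fixed tuple.* Fix $\boldsymbol\Sigma$. Write $\Sigma_j$ as the Gram matrix of vectors $v_1^j,\dots,v_n^j$, and let $\xi_i^j=\langle v_i^j,g^j\rangle$ for independent standard Gaussian vectors $g^j$. Run the given procedure on $z$, obtaining $A$ and $\hat\mu$. Since $z$ lies in the cube and is independent of $U$, we have $\mathbb E(\hat\mu-b\cdot z)^2\le\rho^2$.

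For a fixed $S\subseteq[n]$, let $\Pi_S^j$ be the orthogonal projection onto the span of $\{v_i^j:i\in S\}$. Let $\mathcal G_S$ be the $\sigma$-field generated by $U$ and $\Pi_S^1g^1,\dots,\Pi_S^Jg^J$.

The event $\{A=S\}$ can be decided from $U$ and $(z_i)_{i\in S}$: run the sampler, and abort if it asks for a unit outside $S$. So this event, and the value of $\hat\mu$ on it, are $\mathcal G_S$-measurable. The vectors $h^j=(I-\Pi_S^j)g^j$ are independent of each other and of $\mathcal G_S$. Define
$$m_i^{j,S}=\mathbb P\big(|\xi_i^j|\le M_j\mid\mathcal G_S\big).$$
This is a function of $(\xi_k^j)_{k\in S}$. Gaussian integration by parts gives
$$\mathbb E[z_ih^j\mid\mathcal G_S]=\frac{c_j}{M_j}\,m_i^{j,S}\,(I-\Pi_S^j)v_i^j .$$
Indeed, the other layers of $z_i$ contribute zero. If $(I-\Pi_S^j)v_i^j=0$, both sides vanish. Otherwise $\xi_i^j$ has a conditional density, and clip is Lipschitz with derivative $\mathbf 1_{[-1,1]}$ almost everywhere.

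Express each $h^j$ in an orthonormal basis of the range of $I-\Pi_S^j$. Given $\mathcal G_S$, all these coordinates are centered and orthonormal. On $\{A=S\}$, Bessel's inequality therefore yields
$$\mathbb E[(b\cdot z-\hat\mu)^2\mid\mathcal G_S]\ge\sum_j\frac{c_j^2}{M_j^2}\Big\|(I-\Pi_S^j)\sum_i b_im_i^{j,S}v_i^j\Big\|^2 .$$
Set $m^j=m^{j,A}$. Multiplying by $\mathbf 1\{A=S\}$, taking expectations and summing over $S$ gives
$$\sum_j\frac{c_j^2}{M_j^2}\,\mathbb E\Big\|(I-\Pi_A^j)\sum_i b_im_i^jv_i^j\Big\|^2\le\rho^2.\tag{2}$$
The same summation gives $\mathbb E\,m_i^j=\mathbb P(|\xi_i^j|\le M_j)\ge1-\epsilon_j$.

Let $a^j$ be the vector of least norm that is supported on $A$ and satisfies
$$\sum_ia_i^jv_i^j=\Pi_A^j\sum_ib_im_i^jv_i^j .$$
For each of the finitely many values of $A$, it is a linear function of $m^j$, so it is bounded. Put $e^j=b\circ m^j-a^j$. Let $\mathbf H(\boldsymbol\Sigma)$ be the tuple of matrices $(c_j/M_j)^2\,\mathbb E\,e^j(e^j)^\top$. Then (2) says
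$$\langle\mathbf H(\boldsymbol\Sigma),\boldsymbol\Sigma\rangle\le\rho^2.\tag{3}$$

*One distribution for all tuples.* Let $\mathcal H$ be the convex hull of all the tuples $\mathbf H(\boldsymbol\Sigma)$. By (3) and the minimax theorem,
$$\inf_{\mathbf H\in\mathcal H}\ \max_{\boldsymbol\Sigma\in\mathcal E^J}\langle\mathbf H,\boldsymbol\Sigma\rangle\le\rho^2 .$$
Choose a finite convex combination with value at most $\rho^2+\eta$, and draw the tuple for the run according to its coefficients. The maximum separates over the $J$ components, so it equals $\sum_j(c_j/M_j)^2\|e^j\|_{\mathcal E}^2$ for the mixed run. The bounds on $\mathbb E(1-m_i^j)$ are preserved by mixing. ∎

**Proof of Lemma 3**

Let $\Sigma\in\mathcal E$. By independence,
$$\mathbb E(e\circ\delta)^\top\Sigma(e\circ\delta)=\mathbb E\,e^\top\big(\Sigma\circ\mathbb E\delta\delta^\top\big)e .$$
The matrix in parentheses is positive semidefinite by the Schur product theorem. Its $i$-th diagonal entry is at most $\gamma^2\Sigma_{ii}$, so it lies in $\gamma^2\mathcal E$. ∎

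**Proof of Theorem 1**

Take $M_j=2j+1$ and $c_j=4\cdot5^{-j}$. Make two runs as in Lemma 2, with independent tuples, Gaussian vectors and seeds. Define $w$ by (1). It is supported on $A\cup\tilde A$ and does not depend on $x$.

Put $\delta^j=m^{j+1}-m^{j-1}$ and $t^j=m^j\circ\tilde m^{j+1}+\tilde m^j\circ m^{j+1}$. Then
$$m^j\circ\tilde\delta^j+\tilde m^j\circ\delta^j=t^j-t^{j-1},\qquad t^0=0,\qquad t^J=m^J+\tilde m^J .$$
Substituting $a^j=b\circ m^j-e^j$ in (1) and telescoping gives
$$b-w=\frac12\sum_{j=1}^J\big(e^j\circ\tilde\delta^j+\tilde e^j\circ\delta^j\big)+\frac12\,b\circ\big((\mathbf 1-m^J)+(\mathbf 1-\tilde m^J)\big).$$

We have $|\delta_i^j|\le1$ and $|\delta_i^j|\le(1-m_i^{j-1})+(1-m_i^{j+1})$. Hence $\mathbb E(\delta_i^j)^2\le\gamma_j^2$, where $\gamma_1^2=1$ and $\gamma_j^2=\epsilon_{j-1}+\epsilon_{j+1}$ for $j\ge2$.

In each product above, the two factors are independent. The triangle inequality, Lemma 3, the Cauchy–Schwarz inequality and Lemma 2 give
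$$\|b-w\|_{\mathcal E}\le\sum_{j=1}^J\gamma_j\|e^j\|_{\mathcal E}+\sqrt{\epsilon_J}\,\|b\|_{\mathcal E}\le\sqrt{C(\rho^2+\eta)}+\sqrt{\epsilon_J}\,\|b\|_{\mathcal E},\tag{4}$$
where $C=\sum_{j\ge1}(M_j\gamma_j/c_j)^2$.

The normal tail values give $\gamma_2^2<0.00271$ and $\gamma_3^2<6\cdot10^{-7}$. So the first three terms of $C$ are at most $14.0625$, $2.65$ and $0.03$. For $j\ge4$, the $j$-th term is at most $\frac18(2j+1)^2\,25^je^{-(2j-1)^2/2}$, and these bounds sum to less than $0.001$. Thus $C<16.75$.

Taking $\eta$ small and $J$ large in (4) gives $\|b-w\|_{\mathcal E}^2\le17\rho^2$. If the procedure is feasible for $\mathcal D$, the law of $A\cup\tilde A$ lies in $\mathcal D^{(2)}$. Letting $\rho^2$ decrease to $R_{\rm ad}(\mathcal D)$ finishes the proof. ∎

### 11.3 Appendix of Section 6.1

**Proof of Theorem 2**

*An inequality on the line.* Let $\varphi$ be the standard normal density. For an interval $I$, put $I^+=I+[-1,1]$. We claim that for every real $y_0$,
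$$\int_I\varphi(y)\,dy\le9\int_{I^+}(y-y_0)^2\varphi(y)\,dy.\tag{5}$$
Let $y'=y-1$ if $y\ge0$, and $y'=y+1$ otherwise. Then $(y-y_0)^2+(y'-y_0)^2\ge1/2$ and $\varphi(y)\le\sqrt e\,\varphi(y')$. The map $y\mapsto y'$ consists of two translations and sends $I$ into $I^+$. Integrating over $I$ proves (5) with the constant $2(1+2\sqrt e)<9$.

*The first bound.* Take a feasible procedure with risk at most $\rho^2$, and vectors $v_i$ of norm at most 1. Let $g$ be standard Gaussian, $\xi_i=\langle v_i,g\rangle$ and $M=1+\sqrt{2\ln(2n)}$. Run the procedure on $z_i=\operatorname{clip}(\xi_i/M)$. By a union bound, the event $G=\{\max_i|\xi_i|\le M-1\}$ has probability at least $1/2$.

Fix $S$ with $d_S=d_S(v)>0$. Let $\theta$ be the unit vector along the component of $\sum_ib_iv_i$ orthogonal to all $v_i$ with $i\in S$. Write $g=g_\perp+y\theta$, where $y$ is standard normal and independent of $(g_\perp,U)$. The event $\{A=S\}$, and the estimate on it, depend only on $(g_\perp,U)$.

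Condition on $(g_\perp,U)$ with $A=S$. The values of $y$ for which $G$ holds form an interval $I$. Since $|\langle v_i,\theta\rangle|\le1$, nothing is clipped when $y\in I^+$. There the error $b\cdot z-\hat\mu$ equals $(d_S/M)(y-y_0)$ for some $y_0$. By (5),
$$d_S^2\,\mathbb P(\{A=S\}\cap G)\le9M^2\,\mathbb E\big[(b\cdot z-\hat\mu)^2\mathbf 1\{A=S\}\big].$$
Summing over $S$ gives $\mathbb E[d_A^2\mid G]\le18M^2\rho^2$.

The event $G$ depends only on $g$. So the law of $A$ given $G$ is a mixture of the laws of $A(z,U)$ for fixed $z$, and it lies in $\mathcal D$. Lemma 1 now gives $V(\mathcal D)\le18M^2\rho^2\le125\ln(2n)\rho^2$.

*The second bound.* Let $\rho<1$. Apply Lemma 2 with $J=1$, $c_1=1$ and $M_1=\sqrt{2\ln(1/\rho^2)}$, so that $\epsilon_1\le\rho^2$. Take $w=a^1$. Since $\|b\|_{\mathcal E}\le\|b\|_1\le1$, Lemma 3 gives
$$\|b-w\|_{\mathcal E}\le\|b\circ m^1-a^1\|_{\mathcal E}+\|b\circ(\mathbf 1-m^1)\|_{\mathcal E}\le M_1\sqrt{\rho^2+\eta}+\rho .$$
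Let $\eta\to0$. In both bounds, let $\rho^2$ decrease to $R_{\rm ad}(\mathcal D)$. ∎

### 11.4 Appendix of Section 7

**Proof of Proposition 1**

Use the parameters of Theorem 1, with the least $J$ such that $\epsilon_J\le\eta$. Let $\mathcal E_\eta=(1-\eta)\mathcal E+\eta I$, a subset of $\mathcal E$. Run $\tau$ steps of projected online gradient ascent on $\mathcal E_\eta^J$.

At step $t$, simulate SSR with the current tuple $\boldsymbol\Sigma_t$, and compute the vectors $e^j$ as in the proof of Lemma 2. Use as gradient the tuple $\hat{\mathbf H}_t$ of matrices $(c_j/M_j)^2e^j(e^j)^\top$. Its conditional mean is $\mathbf H(\boldsymbol\Sigma_t)$.

We have $\eta\|e^j\|_2^2\le(e^j)^\top\Sigma_je^j\le\|b\|_1^2\le1$. So $\hat{\mathbf H}_t$ has Frobenius norm at most $1/\eta$. Every member of $\mathcal E_\eta^J$ has Frobenius norm at most $n\sqrt J$.

With a suitable fixed step size, the regret of online gradient ascent is at most the diameter times the gradient bound times $\sqrt\tau$ [24]. Here this is at most $2n\sqrt{J\tau}/\eta$. By orthogonality of martingale differences, $\sum_t(\hat{\mathbf H}_t-\mathbf H(\boldsymbol\Sigma_t))$ has expected norm at most $\sqrt\tau/\eta$. Together with (3), these bounds give
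$$\mathbb E\max_{\boldsymbol\Sigma\in\mathcal E_\eta^J}\Big\langle\frac1\tau\sum_t\mathbf H(\boldsymbol\Sigma_t),\boldsymbol\Sigma\Big\rangle\le\rho^2+\frac{3n\sqrt J}{\eta\sqrt\tau}.$$

Take $\tau=\lceil9n^2J/\eta^4\rceil$, and let each of the two runs draw its tuple uniformly from the iterates. Passing from $\mathcal E_\eta$ to $\mathcal E$ multiplies the maximum by at most $1/(1-\eta)$. Apply the argument for (4) conditionally on the iterates, and then average. The risk is at most
$$\Big(\sqrt{16.75(\rho^2+\eta)/(1-\eta)}+\sqrt\eta\Big)^2\le17\rho^2+O(\eta).\qquad∎$$

### 11.5 Appendix of Section 9

**Proof of Lemma 4**

Consider a non-adaptive procedure with risk at most $\rho^2$, and any unit vectors $v_i$. Apply (2) with $J=c_1=M_1=1$. The sample is now independent of the Gaussian vector, so
$$\mathbb E[m_i^1\mid A]=\mathbb P(|N(0,1)|\le1)>0.68$$
for every $i$. Jensen's inequality gives
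$$\rho^2\ge0.4\,\mathbb E\,d_A(v)^2.\tag{6}$$

Take orthonormal vectors $f_u$ and $f_i$, one for each cluster and one for each unit. For a unit in a tree, set
$$v_i=\frac1{\sqrt{2(T+1)}}\sum_{u\ni i}f_u+\frac1{\sqrt2}f_i .$$
For the other units set $v_i=f_i$. All these vectors have norm 1.

Fix a permitted sample $A$, and let $\mathcal L$ be the set of its maximal light clusters. They are disjoint. The fees in the subtree of $u$ total at most $2\cdot4^{-\ell(u)}$. Hence $\sum_{u\in\mathcal L}4^{-\ell(u)}\ge1/2$, which means $\sum_{u\in\mathcal L}|u|^2\ge s^2/2$.

For $u\in\mathcal L$, put
$$h_u=f_u-\frac1{\sqrt{T+1}}\sum_{i\in A\cap u}f_i .$$
These vectors are mutually orthogonal, and they satisfy
$$\|h_u\|^2\le2,\qquad\langle h_u,v_i\rangle=\frac{\mathbf 1\{i\in u\setminus A\}}{\sqrt{2(T+1)}} .$$
In particular, they are orthogonal to every $v_i$ with $i\in A$. Since $|u|\ge2T$, we also have $|u\setminus A|\ge|u|/2$. Bessel's inequality gives
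$$d_A(v)^2\ge\sum_{u\in\mathcal L}\frac{\langle h_u,\frac1n\sum_iv_i\rangle^2}{\|h_u\|^2}\ge\sum_{u\in\mathcal L}\frac{|u|^2}{16(T+1)n^2}\ge\frac{s^2}{32(T+1)n^2}.$$
Combining this with (6) proves the lemma. ∎

**Proof of Lemma 5**

*Feasibility.* The first phase queries at most $T$ units in each tree, so every hole is light. There are $4^{\hat t+1}$ holes at level $\hat t+1$, and their fees total 1. In the fallback case, the root of the first tree is light.

*The error given the first phase.* Fix $x$, and let $\mu_u$ be the mean of $x$ on cluster $u$. If $u$ is not a leaf, write the means of its children as $\mu_u\pm\Delta_u$, where $|\Delta_u|\le1$. For $t<T$, let $Y_t$ be the sum of $\Delta_u^2$ over the passing candidates at level $t$.

A selected candidate $u$ contributes $\pm s2^{-\hat t}\Delta_u$ to the error in the total, and the signs are independent and fair. Given the first phase, the mean squared error of the total is therefore
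$$s^24^{-\hat t}\cdot4^{\hat t+1}\cdot\frac{Y_{\hat t}}{W_{\hat t}}=4s^2\,\frac{Y_{\hat t}}{W_{\hat t}}.\tag{7}$$
In every case, including the fallback, it is at most $4s^2$.

*A potential.* Put $p_u=(3+\mu_u)/4\in[1/2,1]$. A candidate $u$ passes with probability $p_u^T$. Let $Z_t$ and $Q_t$ be the averages of $p_u^T$ and of $p_u^T\Delta_u^2$ over all level-$t$ clusters in the forest. Then $2^{-T}\le Z_t\le1$, so some $t<T$ has $Z_{t+1}/Z_t\le2$.

The children of $u$ have the values $p_u\pm\Delta_u/4$. The binomial theorem and $p_u\le1$ give
$$\frac{(p_u+\Delta_u/4)^T+(p_u-\Delta_u/4)^T}2\ge p_u^T\Big(1+\binom T2\frac{\Delta_u^2}{16}\Big).$$
Averaging over level $t$,
$$Z_{t+1}\ge Z_t+\frac{T(T-1)}{32}\,Q_t.\tag{8}$$

*Concentration.* Let $\lambda=N/(T+1)$. Both $W_t$ and $Y_t$ are sums of independent $[0,1]$-valued variables, one for each tree. Their means are $\lambda Z_t$ and $\lambda Q_t$, and both variances are at most $\lambda Z_t$. Also $\lambda Z_t\ge16^T/(T+1)$.

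Let $G$ be the event that
$$|W_t-\lambda Z_t|\le\tfrac12\lambda Z_t\ \text{ for all }t\le T,\qquad Y_t\le\lambda Q_t+\lambda Z_t/T^2\ \text{ for all }t<T .$$
By Chebyshev's inequality and $T\ge5$,
$$\mathbb P(G^c)\le(4+T^4)(T+1)^2\,16^{-T}\le T^{-2}.$$

On $G$, every $W_t$ is at least $16^T/(2T+2)\ge4^T$, so the fallback is not used. Each ratio $W_{t+1}/W_t$ is within a factor of 3 of $Z_{t+1}/Z_t$. Hence $W_{\hat t+1}/W_{\hat t}\le6$ and $Z_{\hat t+1}/Z_{\hat t}\le18$. By (8),
$$\frac{Q_{\hat t}}{Z_{\hat t}}\le\frac{17\cdot32}{T(T-1)}\le\frac{680}{T^2},\qquad\text{so}\qquad\frac{Y_{\hat t}}{W_{\hat t}}\le2\Big(\frac{Q_{\hat t}}{Z_{\hat t}}+\frac1{T^2}\Big)\le\frac{1362}{T^2}.$$
By (7), the mean squared error of the total is at most $4s^2(1362+1)/T^2\le5500s^2/T^2$. Dividing by $n^2$ completes the proof. ∎
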